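# Exact Decomposition of Two-Stage Stochastic Programs with Small-Integer Recourse Matrices in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-stage stochastic linear programs with $S$ scenarios, blocks of size at most $m$, a bounded first-stage feasible set and dual feasible recourse problems. Suppose that the recourse matrices have $L$-bit integer entries. For every fixed $\varepsilon>0$, a randomized decomposition method then finds an exact solution in an expected number of $S^{1+\varepsilon}(mL)^{O(1)}$ arithmetic operations. The first-stage data, technology matrices, right-hand sides, costs and probabilities may be arbitrary rationals and do not enter the bound. The proof is a reduction to linear programs of dimension polynomial in $m$, $L$ and $\log S$, to which a recent strongly polynomial algorithm is applied. In particular, problems with simple recourse and least absolute deviation regression have randomized strongly polynomial algorithms that are almost linear in $S$ and polynomial in the dimension.

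## 1 Introduction

This paper asks how the effort of solving a stochastic linear program exactly grows with the number of scenarios, when the effort may not depend on the magnitudes of the random data. The problem is

$$\text{minimize}\quad F(x)=f_0(x)+\sum_{s=1}^S f_s(x),\qquad x\in\mathbb R^d, \tag{1.1}$$

where

$$f_s(x)=\min\{q_s^Tv:\ W_sv=h_s-T_sx,\ v\ge0\},\qquad s=0,\dots,S. \tag{1.2}$$

The function $f_0$ describes the first-stage costs and constraints. For $s\ge1$, $W_s$ is the *recourse matrix* of scenario $s$, $T_s$ is its *technology matrix*, and its probability is included in $q_s$. Let $m\ge2$ bound $d$ and the dimensions of every $W_s$. We assume throughout:

**(A1)** The domain of $f_0$ is bounded, and $f_0>-\infty$.

**(A2)** For $s\ge1$ the rows of $W_s$ are independent, and $Y_s=\{\pi:W_s^T\pi\le q_s\}$ is nonempty.

Independence of the rows can be arranged by replacing each equation with two inequalities and adding slack variables.

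Earlier exact methods fall into three groups.

The first group consists of cutting plane methods, such as the L-shaped method [18], its multicut version [3] and regularized decomposition [14]. Ruszczyński [15] extended regularized decomposition to scenario trees and proved finite termination with asynchronous subproblems that store boundedly many cuts. These results give no polynomial bound on the number of iterations. The ellipsoid method [10] gives one, but it involves the encoding length of the data. A deterministic method that sees only a separation oracle cannot have a bound in terms of the dimension alone [7].

The second group rests on multidimensional and parametric search [12, 13, 19]. The bounds are independent of the data and nearly linear in $S$, but at least exponential in $d$. For $n$ recourse variables per scenario, Cslovjecsek et al. [5], [6, Lemma 3.4] obtain parallel time $2^{O(d^2+dn^2)}\log^{O(dn)}S$ with linearly many processors, for arbitrary recourse matrices.

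The third group treats (1.1) as one linear program. The bound of Tardos [17] involves the encoding length of the whole constraint matrix, including every $T_s$. The recent preprint [16] gives a strongly polynomial algorithm for all linear programs. Its bound is linear in one dimension of the constraint matrix and of degree 50 in the other. In (1.1) both dimensions grow with $S$. Clarkson's sampling [4] does not by itself remove this dependence: a maximum of convex functions has its minimum determined by $d+1$ of them, whereas the minimum of a sum depends on every term.

We show that almost linear growth in $S$ and polynomial growth in $m$ can be obtained together. Under (A1) and (A2), if $W_1,\dots,W_S$ have $L$-bit integer entries, then (1.1) reduces to an expected number of $S^{1+\varepsilon}(mL)^{O(1)}$ arithmetic operations and linear programs of dimension $(mL\log S)^{O(1)}$. The exponents hidden in $O(1)$ depend on $\varepsilon$. This reduction (Lemma 1 and Theorem 1) allows all other data to be real, and it does not use [16]. Combined with [16], it gives the bound of the abstract (Theorem 2). To our knowledge no such bound was known even for minimizing $\sum_s|a_s^Tx-b_s|$.

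The result concerns total work. It does not give a small parallel running time, and it does not cover arbitrary real recourse matrices with many rows.

Section 2 describes the method informally. Section 3 explains how cuts are summarized and deleted, Section 4 specifies the tasks, and Section 5 proves correctness and the operation count.

## 2 Outline of the method

Fix $s\ge1$. A point $\pi\in Y_s$ defines a *cut* and a vector of *slacks*,

$$\ell_s[\pi](x)=\pi^T(h_s-T_sx),\qquad \sigma_s(\pi)=q_s-W_s^T\pi\ge0.$$

If $v$ solves (1.2) at $x$, then

$$f_s(x)-\ell_s[\pi](x)=v^T\sigma_s(\pi). \tag{2.1}$$

On its domain, $f_s$ is the maximum of the cuts given by the vertices of $Y_s$.

**Definition 1.** A *ladder* for scenario $s$ is a finite set $\Lambda_s\subset[0,\infty)$, containing $0$, with the following property. For every vertex $\pi$ of $Y_s$ and every $i$, some $\lambda\in\Lambda_s$ satisfies $\lambda/2\le\sigma_{si}(\pi)\le\lambda$.

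Each scenario keeps a vector $u_s$ with entries in $\Lambda_s$. It defines the *window*

$$K_s=\{\pi\in Y_s:\ \sigma_s(\pi)\le u_s\},$$

which is bounded by (A2). At the start the window contains every vertex of $Y_s$. Cuts are deleted by moving entries of $u_s$ down the ladder, and are never restored.

In each iteration we choose a set $R$ of $O(kd)$ scenarios whose windows are large, in every direction, compared with the others. These are treated exactly. The remaining scenarios are represented by an aggregate cut, a regularizing term and the largest individual error. A few such problems yield a point at which $k$ bounds can be lowered. With short ladders there are about $S/k$ iterations. If problems with $k$ scenarios cost $k^\alpha$, the total is about

$$(S/k)(S+k^\alpha).$$

Choosing $k=S^{1/\alpha}$ improves the exponent from $\alpha$ to $2-1/\alpha$. Repetition gives $2,\frac32,\frac43,\dots$

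The difficulty is that deletions rest on approximate information and may discard cuts that are needed at the optimum. We control this with the count behind the bounded committees of [14, 15]: all but a few scenarios need only one cut. Only the exceptional scenarios can be harmed, and they can be harmed only a few times. The precision that we need therefore does not grow with the number of iterations.

**Example 1.** Let $f_s(x)=p_s\max_i(\alpha_{si}+g_{si}^Tx)$ with $p_s>0$. Then (1.1) has the form of the node subproblem of [15] without its quadratic term. The set $Y_s$ is a simplex and $\{0,p_s\}$ is a ladder, for all real $\alpha_{si}$ and $g_{si}$. Simple recourse, taken one row at a time, is of this kind. So is the minimization of $\sum_s|a_s^Tx-b_s|$. If the $a_s$ span $\mathbb R^d$, we obtain (A1) by imposing $|a_s^Tx-b_s|\le\sum_r|b_r|$ for $d$ independent rows, which excludes no minimizer.

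**Example 2.** In a multistage problem we may merge the nodes above some level into $f_0$ and regard the subtrees below it as scenarios. Then $m$ has to bound the sizes of the top part and of each subtree, and $W_s$ contains all matrices internal to subtree $s$.

## 3 Cuts

We begin with ladders. Part (a) uses the decomposition of Frank and Tardos [8].

**Lemma 1.** *Let $W_s$ have $n$ columns, and let $q_s$ be any real vector.*

*(a) If the entries of $W_s$ are integers of absolute value at most $2^L$, a ladder of size $(nL)^{O(1)}$ can be found with $(nL)^{O(1)}$ operations.*

*(b) If $W_s$ is real and has $r$ rows, a ladder of size at most $n^{r+1}+1$ can be found with $n^{r+O(1)}$ operations.*

**Proof.** For (b), list the slacks of all vertices.

For (a), write $q=q_s$ and $\Delta=(n2^L)^n$. By Cramer's rule, a slack at a vertex equals $y^Tq/\Delta'$, where $y$ is an integer vector, $\|y\|_1\le n\Delta$ and $1\le\Delta'\le\Delta$.

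Put $\beta=1/(2n\Delta)$ and $Q=2^{n^2}(2/\beta)^n$. For any real $\alpha\in[-1,1]^n$ we can find an integer $1\le\nu\le Q$ and an integer vector $e$ with $\|\nu\alpha-e\|_\infty\le\beta$. To do so, round $\alpha$ to precision $\beta/(2Q)$ by bisection, and apply the simultaneous approximation algorithm of [11] with tolerance $\beta/2$.

Start with $q^1=q$. While $q^j\ne0$, find $\nu_j,e^j$ for $\alpha=q^j/\|q^j\|_\infty$ and set

$$q^{j+1}=q^j-\|q^j\|_\infty e^j/\nu_j.$$

Zero coordinates stay zero, and coordinates of largest modulus become zero. There are therefore at most $n$ steps. Also $\|q^{j+1}\|_\infty\le\beta\|q^j\|_\infty/\nu_j$.

If $y^Tq\ne0$, let $j$ be the first index with $y^Te^j\ne0$. Then $y^Tq=y^Tq^j$, and

$$\frac{\|q^j\|_\infty}{2Q}\le\frac{\|q^j\|_\infty}{\nu_j}(1-n\Delta\beta)\le|y^Tq|\le n\Delta\|q^j\|_\infty.$$

Hence $0$ and the numbers $2^i\|q^j\|_\infty$, for integers $|i|\le\lceil\log_2(2nQ\Delta)\rceil$, form a ladder. ∎

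From now on ladders are given, and $m$ also bounds their sizes. A quantity is *small* if it is bounded by a polynomial in $m$ and $\log(S+2)$. An *elementary step* is an arithmetic operation, a comparison, the drawing of a random bit, or the solution of a linear program of small dimensions.

For a finite set $V$ of vectors, let $\langle V\rangle$ be the convex hull of $V\cup(-V)\cup\{0\}$. The next lemma is Gaussian elimination with pivoting. It gives a crude form of the barycentric spanners of [2].

**Lemma 2.** *Let $C$ be a nonempty compact subset of $\mathbb R^r$. With at most $2r$ maximizations of linear functions over $C$, and $r^{O(1)}$ further operations, one can find a linearly independent set $V\subset C$ such that $C\subset(2^r-1)\langle V\rangle$.*

**Proof.** The case $r=0$ is trivial. If the first coordinate vanishes on $C$, apply induction. Otherwise choose $c_1\in C$ with first coordinate of largest modulus. Write each $c\in C$ as $c=\alpha(c)c_1+c'$, where $c'$ has first coordinate zero and $|\alpha(c)|\le1$.

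By induction there are $c_2,\dots,c_t\in C$, with $c_2',\dots,c_t'$ independent, such that every $c'$ equals $\sum_{i\ge2}\lambda_ic_i'$ with $\sum|\lambda_i|\le2^{r-1}-1$. Then

$$c=\Big(\alpha(c)-\sum_{i\ge2}\lambda_i\alpha(c_i)\Big)c_1+\sum_{i\ge2}\lambda_ic_i.$$

The moduli of these coefficients sum to at most $2^r-1$. ∎

We call such a set $V$ a *spanner* of $C$. We use spanners in the $(d+1)$-dimensional space of affine functions of $x$.

Suppose that $K_s$ is nonempty, and pick $\pi^0\in K_s$. Compute a spanner

$$V_s=\{\ell_s[\pi^i]-\ell_s[\pi^0]:\ i=1,\dots,t_s\}$$

of $\{\ell_s[\pi]-\ell_s[\pi^0]:\pi\in K_s\}$. The *reference cut* $\bar\ell_s$ is the average of $\ell_s[\pi^0],\dots,\ell_s[\pi^{t_s}]$. The set $Z_s=\{\ell_s[\pi]-\bar\ell_s:\pi\in K_s\}$ satisfies

$$\frac1{d+2}\langle V_s\rangle\subset Z_s\subset2^{d+1}\langle V_s\rangle. \tag{3.1}$$

For the first inclusion, move the weight $1/(t_s+1)$ in the average from $\pi^0$ to $\pi^i$, or the other way. The second follows from Lemma 2, because $\bar\ell_s-\ell_s[\pi^0]\in\langle V_s\rangle$.

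Let $x\in\operatorname{dom}f_s$. To *lower the window of $s$ at $x$* means the following. Solve (1.2) to obtain $v$, choose $i$ maximizing $v_iu_{si}$, and replace $u_{si}$ by the next smaller element of $\Lambda_s$.

**Lemma 3.** *If $a\in V_s$ and $a(x)\ne0$, then the window can be lowered at $x$. Every vertex $\pi$ of $Y_s$ that leaves the window satisfies*

$$f_s(x)-\ell_s[\pi](x)\ge|a(x)|/(2m).$$

**Proof.** The function $a$ is the difference of two cuts whose slacks lie between $0$ and $u_s$. By (2.1), $|a(x)|\le v^Tu_s\le mv_iu_{si}$. In particular $u_{si}>0$, so the ladder has a smaller element.

If a vertex $\pi$ leaves, then $\sigma_{si}(\pi)$ exceeds that smaller element. The number $\lambda$ of Definition 1 is then at least the old $u_{si}$, so $\sigma_{si}(\pi)\ge u_{si}/2$. Now apply (2.1). ∎

Next we select the scenarios to be treated exactly. We repeatedly remove a spanner, as in the peeling of coresets in [1]. Put $\Gamma=2^{(d+1)\lceil\log_2S\rceil}$.

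**Lemma 4.** *Let $1\le k\le S$. With $S$ times a small number of steps, one can partition the scenarios into sets $R_1,\dots,R_k,A$, with $|R_i|\le d+1$, and find linearly independent functions $\zeta_1,\dots,\zeta_t\in\bigcup_{s\in A}V_s$ with the following properties.*

*(i) $V_s\subset\Gamma\langle\{\zeta_1,\dots,\zeta_t\}\rangle$ for all $s\in A$.*

*(ii) If $\zeta(x)=(\zeta_1(x),\dots,\zeta_t(x))\ne0$, then for each $i$ there are $s\in R_i$ and $a\in V_s$ with $|a(x)|\ge\|\zeta(x)\|_\infty/\Gamma$.*

**Proof.** Place the sets $V_s$ at the leaves of a balanced binary tree. At each inner node store a spanner of the union of the sets at its children, remembering which scenario owns each element. If $B$ is the set at the root, then $V_s\subset\Gamma\langle B\rangle$ for every scenario in the tree.

For $i=1,\dots,k$, let $R_i$ consist of the owners of the current $B$. Empty their leaves and update the paths to the root. This takes a small number of steps for each $i$.

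Let $A$ be the set of remaining scenarios, and let $\zeta_1,\dots,\zeta_t$ be the final root set. This gives (i). The functions $\zeta_1,\dots,\zeta_t$ were in the tree when $R_i$ was chosen, which gives (ii). ∎

We allow $t=0$, in which case $\zeta(x)=0$ by convention. Put $R=R_1\cup\dots\cup R_k$ and define

$$G=f_0+\sum_{s\in R}f_s+\sum_{s\in A}\bar\ell_s,\qquad D=\max\Big\{0,\ \max_{s\in A}(f_s-\bar\ell_s)\Big\},$$

$$H_s(x)=\max_{a\in Z_s}a(x),\qquad H=\sum_{s\in A}H_s.$$

Since $0\le H_s\le f_s-\bar\ell_s$, we have

$$G+\max\{D,H\}\le F. \tag{3.2}$$

The two sides of (3.2) have the same domain.

The function $H$ is well conditioned in the coordinates $\zeta$. Let

$$Z=\Big\{g\in\mathbb R^t:\ \sum_ig_i\zeta_i\in\sum_{s\in A}Z_s\Big\},\qquad\varphi(w)=\max_{g\in Z}g^Tw.$$

Then $H(x)=\varphi(\zeta(x))$. By (3.1), $Z$ contains the $\ell_1$-ball of radius $1/(d+2)$. By (3.1) and Lemma 4(i), it lies in the $\ell_1$-ball of radius $2^{d+1}S\Gamma$. With $M=4^{d+2}S\Gamma$ we obtain

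$$\|w\|_2/M\le\varphi(w)\le M\|w\|_\infty. \tag{3.3}$$

To compute $\varphi(w)$ and a subgradient, extend $\zeta_i\mapsto w_i$ to a linear functional on the affine functions and maximize it over each $Z_s$. This takes $S$ times a small number of steps.

The last lemma of this section is the familiar count of basic variables.

**Lemma 5.** *Suppose that $F$ has a finite minimum $F^*$. There are probability distributions $\mu_s$ on the vertices of $Y_s$, all but at most $d+1$ of them point masses, such that the cuts $\ell_s^*=\sum_\pi\mu_s(\pi)\ell_s[\pi]$ satisfy*

$$f_0(x)+\sum_{s=1}^S\ell_s^*(x)\ge F^*\quad\text{for all }x\in\operatorname{dom}F. \tag{3.4}$$

**Proof.** The minimax theorem on the polytope $\operatorname{dom}F$ gives distributions satisfying (3.4). Prescribing their total masses and the affine function $\sum_s\ell_s^*$ imposes $S+d+1$ linear equations on the nonnegative weights. A basic solution has at most $S+d+1$ positive weights, and every scenario uses at least one. ∎

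## 4 Tasks

To *solve* a problem will mean to find its lexicographically smallest minimizer, or to report that its domain is empty. The method has three tasks. Its parameters are an integer $k\le S$ and the numbers

$$\kappa=2m\Gamma M,\qquad J=(d+1)m^2,\qquad\delta=(1+\kappa)^{-J-1},\qquad\rho=\frac{\delta}{4M}. \tag{4.1}$$

Both $\log M$ and $\log(1/\rho)$ are small.

### MASTER($\psi$)

The argument $\psi$ is a finite convex function of $x$, given as the value of a linear program of small dimensions. The task solves

$$\text{minimize}\quad G(x)+\max\{D(x),\psi(x)\}. \tag{4.2}$$

We use Clarkson's algorithm [4] in its form for LP-type problems [9]. If there are at most $S$ constraints and every basis has at most $r$ members, it finds the optimum in an expected number of $O(r\log(S+2))$ rounds. Each round solves the problem for $O(r^2)$ constraints and tests all constraints for violation.

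**Lemma 6.** *MASTER can be executed with, in expectation, $S$ times a small number of steps and a small number of solutions of problems of the form (1.1). These problems satisfy (A1) and (A2), have the scenario set $R$, and have a first stage of small dimensions.*

**Proof.** Introduce a variable $\theta\ge\max\{0,\psi(x)\}$. Minimize $(G(x)+\theta,x_1,\dots,x_d)$ lexicographically, subject to the convex constraints

$$f_s(x)-\bar\ell_s(x)\le\theta,\qquad s\in A.$$

Each subset of these constraints is either infeasible or has a unique optimum. The points that are lexicographically better than a given point form a convex subset of $\mathbb R^{d+1}$. By Helly's theorem, the problem is of LP type with bases of size at most $d+2$.

Testing a constraint requires one evaluation of $f_s$. For a subset $I\subset A$ the problem has the form (1.1), with scenarios $R$ and first-stage function

$$f_0+\sum_{s\in A}\bar\ell_s+\max\Big\{0,\ \psi,\ \max_{s\in I}(f_s-\bar\ell_s)\Big\}.$$

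This function satisfies (A1). For $|I|=O(d^2)$ it has a representation (1.2) of small dimensions. ∎

### SEARCH

This task looks for a suitable aggregate cut. It uses two standard properties of the ellipsoid method in $\mathbb R^t$ [10].

- Starting from a ball of radius $r_0$, after $O(t^2\log(2tr_0/r_1))$ central cuts no ball of radius $r_1$ inside the initial ball can lie in all the retained halfspaces.
- A Lipschitz convex function can be minimized over the unit ball with a number of value and subgradient evaluations polynomial in $t$ and in the logarithm of the ratio of Lipschitz constant to accuracy.

We use the finite precision versions. The numbers to be rounded are normalized or have small logarithms, so rounding takes a small number of comparisons.

**Step 1.** If $t=0$, return the solution of MASTER($0$). Otherwise set $\mathcal W=\emptyset$ and start the ellipsoid method from the ball of radius $tM+1$ about the origin. Repeat Steps 2–4 often enough to exclude the survival of a ball of radius $\rho/t$. Then go to Step 5.

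**Step 2.** Let $g$ be the current center. If $\|g\|_2>M$, put $w=g$. Otherwise let $w$ minimize $(1-\delta/2)\varphi(w)-g^Tw$ over the unit ball, to accuracy $\rho/2$.

**Step 3.** If $g^Tw>(1-\delta/2)\varphi(w)$, add $w$ to $\mathcal W$, retain the halfspace $\{g':w^Tg'\le w^Tg\}$, and skip Step 4.

**Step 4.** Let $x$ solve MASTER($\psi$) for the regularized cut

$$\psi=g^T\zeta+\rho\|\zeta\|_\infty.$$

If $\zeta(x)=0$, return $x$. Otherwise retain the halfspace $\{g':\zeta(x)^Tg'\ge\zeta(x)^Tg\}$.

**Step 5.** Let

$$P=\{g:\ \|g\|_\infty\le M,\ \ w^Tg\le\varphi(w)\text{ for all }w\in\mathcal W\}.$$

Return the solution of MASTER($\psi$) for $\psi=(1-\delta)\max_{g\in P}g^T\zeta$.

SEARCH makes a small number of calls to MASTER and a small number of evaluations of $\varphi$.

### MAIN($k$)

**Step 1.** Set $u_{si}=\max\Lambda_s$ for all $s$ and $i$.

**Step 2.** Compute the spanners and reference cuts, and the partition of Lemma 4.

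**Step 3.** Run SEARCH to obtain $x$. If a call to MASTER reports an empty domain, stop: the problem is infeasible.

**Step 4.** If $\zeta(x)=0$, stop and return $x$.

**Step 5.** For each $i=1,\dots,k$, choose $s\in R_i$ as in Lemma 4(ii) and lower its window at $x$. Go to Step 2.

## 5 Convergence

Problem (4.2) has the same domain as $F$. Infeasibility is therefore detected by the first call to MASTER, and we assume from now on that (1.1) is feasible.

We first dispose of ties. Follow a run of MAIN until it stops or until some window becomes empty. Every completed iteration lowers a bound, so this part of the run contains finitely many problems (4.2). For a polyhedral convex function with bounded domain, the lexicographically smallest minimizer is the unique minimizer after adding $\sum_i\tau^ix_i$, for every sufficiently small $\tau>0$. Choose one $\tau$ that works for $F$ and for all these problems.

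In the analysis, we add this linear term to $f_0$. SEARCH and MAIN see $f_0$ only through the answers of MASTER, so the run is unaffected. It now suffices to prove that no window becomes empty and that the returned point minimizes $F$. Let $F^*=\min F$.

**Lemma 7.** *The point returned by SEARCH satisfies*

$$G(x)+\max\{D(x),(1-\delta)H(x)\}\le F^*. \tag{5.1}$$

**Proof.** For $t=0$ this follows from (3.2). Let $t\ge1$.

We claim that $g\in(1-\delta/4)Z$ whenever Step 4 is executed. If $\|g\|_2>M$, the test in Step 3 succeeds by (3.3). Suppose that $\|g\|_2\le M$ and $g\notin(1-\delta/4)Z$. Then some unit vector $w'$ has $g^Tw'>(1-\delta/4)\varphi(w')$. At $w'$ the function minimized in Step 2 is less than $-\delta\varphi(w')/4\le-\rho$. Its approximate minimum is negative, so the test succeeds again. This proves the claim.

By the claim and (3.3), the function $\psi$ of Step 4 satisfies $\psi\le H$. By (3.2), the point found there satisfies

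$$G(x)+D(x)\le F^*,\qquad G(x)+g^T\zeta(x)+\rho\|\zeta(x)\|_\infty\le F^*. \tag{5.2}$$

If it is returned, then $H(x)=0$ and (5.1) holds.

Suppose that Step 5 is reached. Since $Z\subset P$, it is enough to show that the problem solved there has value at most $F^*$. Assume the contrary, and let

$$C=\{x:\ G(x)+D(x)\le F^*\}.$$

By (3.2) and (A1), $C$ is a nonempty polytope. By assumption, $G+(1-\delta)\max_{g\in P}g^T\zeta$ exceeds $F^*$ on $C$. The minimax theorem gives $g^*\in(1-\delta)P$ with

$$G(x)+(g^*)^T\zeta(x)>F^*\quad\text{for all }x\in C. \tag{5.3}$$

For a cut made in Step 3, we have $w\in\mathcal W$, and hence

$$w^T(g-g^*)>\tfrac\delta2\varphi(w)\ge2\rho\|w\|_2.$$

For a cut made in Step 4, (5.2) and (5.3) give

$$\zeta(x)^T(g^*-g)>\rho\|\zeta(x)\|_\infty\ge(\rho/t)\|\zeta(x)\|_2.$$

Thus the ball of radius $\rho/t$ about $g^*$ lies in every retained halfspace. It also lies in the initial ball. This contradicts Step 1. ∎

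Fix the distributions $\mu_s$ of Lemma 5. Call a scenario *mixed* if $\mu_s$ is not a point mass. The damage done by the deletions is measured by

$$\eta_s=\mu_s\{\pi:\pi\notin K_s\},\qquad\eta=\sum_{s=1}^S\eta_s.$$

These numbers are unknown to the method. Initially they are zero.

**Lemma 8.** *Suppose that $\eta<1$, and let $x$ be returned by SEARCH. Then*

$$\sum_{s\in R}\big(f_s(x)-\ell_s^*(x)\big)\le(\eta+\delta)H(x). \tag{5.4}$$

*If $\zeta(x)=0$, then $x$ minimizes $F$.*

**Proof.** By (5.1), $x\in\operatorname{dom}F$. Put $\theta=\max\{D(x),(1-\delta)H(x)\}$.

Let $s\in A$. A vertex inside the window gives a cut of value at most $\bar\ell_s(x)+H_s(x)$. Any vertex gives a cut of value at most $f_s(x)\le\bar\ell_s(x)+\theta$. Since $H_s\ge0$,

$$\ell_s^*(x)\le\bar\ell_s(x)+H_s(x)+\eta_s\theta.$$

Together with (5.1) and (3.4), this yields

$$G(x)+\theta\le F^*\le f_0(x)+\sum_{s\in R}\ell_s^*(x)+\sum_{s\in A}\bar\ell_s(x)+H(x)+\eta\theta.$$

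Therefore

$$0\le\sum_{s\in R}\big(f_s(x)-\ell_s^*(x)\big)\le H(x)-(1-\eta)\theta. \tag{5.5}$$

Substituting $\theta\ge(1-\delta)H(x)$ proves (5.4).

If $\zeta(x)=0$, then $H(x)=0$, and (5.5) forces $\theta=0$. So $f_s(x)=\bar\ell_s(x)$ for every $s\in A$, and $F(x)=G(x)\le F^*$. ∎

The next lemma shows that errors do not accumulate over the many iterations.

**Lemma 9.** *Initially and after every completed iteration of MAIN, $\eta_s=0$ for each scenario that is not mixed, and*

$$\eta+\delta\le(1+\kappa)^c\,\delta\le\frac1{1+\kappa}, \tag{5.6}$$

*where $c$ is the number of lowerings made so far in mixed scenarios. In particular, no window becomes empty.*

**Proof.** A scenario has at most $m$ bounds, and each can be lowered fewer than $m$ times. There are at most $d+1$ mixed scenarios. Hence $c\le J$ at all times, and the second inequality in (5.6) follows from (4.1).

We prove the other assertions by induction. They hold initially. Assume that they hold before an iteration in which the window of $s$ is lowered at $x$. By Lemmas 3 and 4, each vertex $\pi$ that leaves satisfies

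$$f_s(x)-\ell_s[\pi](x)\ge\frac{\|\zeta(x)\|_\infty}{2m\Gamma}.$$

For every other vertex the left side is nonnegative. If $\omega_s$ is the increase of $\eta_s$, averaging with respect to $\mu_s$ and using (5.4) and (3.3) gives

$$\omega_s\frac{\|\zeta(x)\|_\infty}{2m\Gamma}\le f_s(x)-\ell_s^*(x)\le(\eta+\delta)M\|\zeta(x)\|_\infty.$$

Here $\eta$ has its value from before the iteration. Since $\zeta(x)\ne0$,

$$\omega_s\le\kappa(\eta+\delta)<1.$$

If $s$ is not mixed, then $\omega_s$ is $0$ or $1$, so it is $0$. If $r$ mixed scenarios are lowered in this iteration, $\eta+\delta$ is multiplied by at most $1+r\kappa\le(1+\kappa)^r$. This proves (5.6).

Finally, $\eta_s<1$ implies that $K_s$ contains a vertex of $Y_s$. ∎

We can now prove the main results.

**Theorem 1.** *For every integer $j\ge1$ there are a constant $C_j$ and a randomized algorithm with the following properties. Its input is a problem (1.1) with real data satisfying (A1) and (A2), together with ladders of size at most $m$. It always returns the lexicographically smallest optimal solution, or correctly reports infeasibility. The expected number of arithmetic operations, comparisons, random bits and calls to a linear programming solver is at most*

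$$(S+1)^{1+1/j}\big(m\log_2(S+2)\big)^{C_j}.$$

*Every linear program passed to the solver has at most $(m\log_2(S+2))^{C_j}$ variables and constraints.*

**Proof.** A problem with at most $d+1$ scenarios is solved directly by $d+1$ linear programs of small dimensions. For larger problems we use MAIN($k$).

By Lemma 9 the task is well defined. Each iteration except the last makes $k$ lowerings, so there are at most $Sm^2/k+1$ iterations. By Lemmas 8 and 9 the returned point is optimal. The treatment of ties shows that it is the lexicographically smallest optimal point.

By Lemmas 2, 4 and 6 and the description of SEARCH, the expected cost of an iteration is a small multiple of $S+E$. Here $E$ bounds the expected cost of solving a problem with at most $k(d+1)$ of the given scenarios and a first stage of small dimensions. The total expected cost is thus a small multiple of

$$(S/k)(S+E). \tag{5.7}$$

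For $j=1$ take $k=1$. The subproblems are solved directly, so $E$ is small, and (5.7) is a small multiple of $S^2$.

Suppose that the theorem holds for $j$. Take $k=\lceil S^{j/(j+1)}\rceil$, and solve the subproblems by the algorithm for $j$, started with fresh windows. They satisfy its hypotheses, with $m$ replaced by a small number. Hence $E$ is a small multiple of $k^{1+1/j}=O(S)$. Then (5.7) is a small multiple of $S^{1+1/(j+1)}$. A polynomial in small quantities is small, so the linear programs remain of small dimensions. This proves the theorem for $j+1$. ∎

For the final statement we use the result of [16] in the following form: linear programs with rational data can be solved with a number of arithmetic operations polynomial in their dimensions, on numbers of length polynomial in the input length.

**Theorem 2.** *Fix $\varepsilon>0$. Let (1.1) have rational data and satisfy (A1) and (A2). Suppose that $W_1,\dots,W_S$ have integer entries of absolute value at most $2^L$, where $S,L\ge1$. Then a randomized algorithm, whose answer is always correct, solves the problem exactly with an expected number of*

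$$S^{1+\varepsilon}(mL)^{O(1)}$$

*arithmetic operations, on numbers of length polynomial in the input length. The hidden exponent depends only on $\varepsilon$.*

*For arbitrary rational recourse matrices with at most $r$ rows, where $r$ is fixed, the same holds with the bound $S^{1+\varepsilon}m^{O(1)}$ and an exponent depending on $\varepsilon$ and $r$.*

**Proof.** Construct the ladders by Lemma 1 and enlarge $m$ accordingly. Apply Theorem 1 with $j\ge2/\varepsilon$, and solve the linear programs by [16]. The powers of $\log S$ are absorbed by $S^{\varepsilon/2}$.

It remains to bound the lengths of the numbers. We take basic solutions of all linear programs. The only numerical information carried from one iteration of MAIN to the next is the set of bounds $u_{si}$, and these belong to the fixed ladders. Spanners consist of differences of cuts at vertices of the windows, and are selected by Gaussian elimination. The ellipsoid method uses rounded numbers of small length. So the data of every subproblem have length polynomial in the length of the problem that creates it. The depth of the recursion is the constant $j$. ∎

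Optimal recourse decisions are obtained by solving (1.2) once more for each scenario.

## 6 Conclusions

For two-stage problems satisfying (A1) and (A2) with small-integer recourse matrices, finite termination can be replaced by an expected operation count that is almost linear in the number of scenarios and polynomial in the block size. The count is independent of all other data. Every scenario must be read, so the exponent of $S$ is optimal up to $\varepsilon$.

Two features of the method are responsible.

- A small set of scenarios dominates the others in all directions. Solving it exactly, against a regularized aggregate of the rest, permits many deletions at once.
- Only $d+1$ scenarios can be harmed by a deletion. A small number of digits therefore suffices for the whole run.

We do not know whether the restriction on the recourse matrices can be removed, whether $S^\varepsilon$ can be replaced by a power of $\log S$, or whether a comparable bound holds for scenario trees with several widely branching stages.
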